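# Matching Bounds on the Error Probability under ML Decoding for Spinal Codes with a Finite Hash Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spinal codes pass an $n$-bit message, $k$ bits at a time, through a hash function with a $v$-bit state. The standard finite-length bounds on their maximum-likelihood (ML) error probability neglect hash collisions. This paper keeps $v$ finite. We assume a uniformly random hash function and an ideal random number generator, both reused at every step. The channel is memoryless, with finite input and positive transition densities, as are the BSC and the AWGN channel with a finite constellation.

First, we prove an upper bound for every $n$, $v$ and transmission pattern. Second, we fix $k$ and the number of passes so that the rate $R$ is below the uniform-input mutual information and differs from the cutoff rate $R_0$, and we allow any number of tail symbols. When $n$ exceeds a constant multiple of $v$, we determine the average ML error probability up to constant factors. Collisions contribute $n2^{-v}$ for $R<R_0$ and $nv^{-\rho/2}2^{-\rho v}$ for $R>R_0$, where $E_0(\rho)=\rho R$ and $E_0$ is Gallager's function. For $R<R_0$, $1\ll n\ll2^v$ and a long enough tail, we also find the leading constant. For small error targets and long enough messages, the bounds give the least sufficient hash length to within $O(1)$ bits.

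## I. Introduction

### A. Background

A Spinal encoder [2] hashes each message segment together with the previous *spine value*. Every spine value then seeds a random number generator (RNG), which supplies channel symbols for as long as they are needed.

If distinct message prefixes always had distinct spine values, the result would be a random tree code. But there are only $2^v$ spine values for $2^n$ messages. Two messages can separate and later reach the same spine value, after which no later symbol distinguishes them. A spine value can also recur at another position and repeat its symbols there. This paper determines the cost of these events.

### B. Literature Review

Yu *et al.* [4] obtained finite-length bounds from general random-coding results. Li, Wu, Jiao, Zhang and Zhang [1, Theorems 3 and 4] derived new bounds for the additive white Gaussian noise (AWGN) channel and the binary symmetric channel (BSC), and used them to motivate sending extra symbols from the last spine value. Later work tightened the AWGN bound [7], treated fading channels [5], [6], and described the high-SNR error floor [8]. The bounds of [1], [6], [8] do not contain $v$, and [6] explicitly takes $v$ to be sufficiently large.

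The closest work with finite $v$ is by Balakrishnan *et al.* [3]. For the BSC, they take $v=\Theta(k^2\log n)$ and recover all but the last $O(k^3\log n)$ bits with probability at least $1-n^{-2}$, at a rate within $O(1/k)$ of capacity. They give a similar AWGN result. These are sufficient conditions. To our knowledge, the order of the error probability at finite $v$ has not been determined.

The exponent $\rho v$ found below is the familiar exponent of time-varying trellis codes [11], [12]. Those codes are drawn afresh at every step. A Spinal code is time-invariant, which is a known obstacle to such arguments [13].

### C. Contributions

Under the model of Section II, we improve the main bounds of [1] in three ways.

1. Theorem 1 removes the collision-free assumption, for every hash length and transmission pattern.
2. Theorem 2 gives upper and lower bounds that agree up to constant factors, uniformly in $n$, $v$ and the tail length. It concerns a fixed number of passes followed by a tail, at a rate below the mutual information and different from $R_0$. The lower bound requires $n$ to exceed a constant multiple of $v$.
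3. Theorem 3 gives the error probability up to a factor $1+o(1)$ when $R<R_0$, $1\ll n\ll2^v$, and the tail is long enough.

Several tools are borrowed. The upper bounds use Gallager's method [9], the random coding union bound [10], the decomposition of trellis errors into detours [11], [12], and Berry–Esseen prefactor estimates [10], [14]. The lower bound uses noise bursts in the spirit of [15], an excursion argument as in [16], and the truncated second-moment method. Lemma 4 is a crude relative of results on random digraphs [17], [18]. We prove it because we need an explicit failure probability.

### D. Organization

Section II fixes the model. Section III states the bounds and derives them from six lemmas, which are proved in the appendices. Section IV gives consequences for code design, and Section V concludes.

## II. Preliminaries

### A. Encoding Process of Spinal Codes

Put $K=2^k$, $S=2^v$ and $T=n/k$. A uniform message is split into segments $m_1,\dots,m_T$, and
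$$s_0=0^v,\qquad s_i=h(s_{i-1},m_i).$$
The $j$th symbol of spine $i$ is $g(s_i,j)$, an element of a finite input set $\Omega$. All values $h(s,m)$ and $g(s,j)$ are independent and uniform. Let $Q$ be the uniform law on $\Omega$.

*Remark 1.* The same $h$ and $g$ are used at every step. Full randomness is stronger than the pairwise independence stated in [1], although the derivation there also treats the symbols of different spines as mutually independent. The collision-free model is the limit $v\to\infty$ with $n$ fixed.

We view $h$ as a digraph in which the edge $(s,m)$ leads from $s$ to $h(s,m)$. A message is a path, and the *trace* of a path is the subgraph it uses. We reveal edges one at a time, so an unrevealed edge has a uniform head. Time $i$ is *repeated* if $s_i\in\{s_0,\dots,s_{i-1}\}$.

An edge of a path is *closing* if, at its first use, it enters a vertex that the path has already visited. The number of closing edges is the cycle rank of the trace, so it cannot increase on passing to a subpath. A path with one closing edge follows a simple stem and closes a cycle. It may then retrace the cycle for some steps, and may leave along a simple path of new vertices.

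### B. Transmission and Channel Model

Spine $i$ sends its first $\ell_i\ge1$ symbols, and spine $T$ sends $\tau\ge0$ further *tail symbols*. When $\tau>0$ we require $\ell_T=\max_i\ell_i$. Every pattern in [1] is covered, if necessary with $\tau=0$.

The channel is memoryless, with transition probabilities or densities $W(y|x)>0$. Its mutual information under $Q$ is $I_W>0$. Rates are in nats. Write
$$E_0(\rho)=-\ln\int\Big(\sum_xQ(x)W(y|x)^{1/(1+\rho)}\Big)^{1+\rho}dy,\qquad R_0=E_0(1).$$
The function $E_0$ is concave, with $E_0(0)=0$ and $E_0'(0)=I_W$ [9].

### C. Decoding Process of Spinal Codes

The ML decoder breaks ties uniformly. Its block error probability $P_e$ is averaged over $h$, $g$, the message and the noise. It errs surely if another message is more likely than the true one, and with probability at least $1/2$ if another is equally likely.

Let $(X,Y)$ consist of $L$ independent pairs with law $Q(x)W(y|x)$, and let $\bar X\sim Q^L$ be independent of them. Define
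$$p_L=\mathbb P\big(W(Y|\bar X)>W(Y|X)\,\big|\,X,Y\big)+\tfrac12\,\mathbb P\big(W(Y|\bar X)=W(Y|X)\,\big|\,X,Y\big)$$
and $\bar p_L=\mathbb Ep_L$. Given independent pairs at all transmitted positions, let $p_{a,b}$ be the same quantity computed on spines $a,\dots,b$, including the tail if $b=T$. In particular, $p_0=p_{a,a-1}=1/2$.

## III. Bounds on the Error Probability

### A. Existing Bounds for the Collision-Free Model

Let $L_a$ be the number of symbols sent by spines $a,\dots,T$. The bounds of [1] and [6] have the form
$$P_e\le1-\prod_{a=1}^T(1-\epsilon_a).\tag{1}$$
For the BSC, [1, Theorem 4] takes $\epsilon_a=\mathbb E\min\{1,(K-1)K^{T-a}p_{L_a}\}$, with ties counted in full. For Gaussian noise, [6, Theorem 2] takes $\epsilon_a=\min\{1,(K-1)K^{T-a}\mathscr F(L_a)\}$, where $\mathscr F(L)\ge\bar p_L$ is a Riemann sum. We compare with the latter because [1, Theorem 3] replaces the constellation by a continuous cube, and so misses the floor described in [8].

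These bounds tend to zero as $\tau\to\infty$. However, a collision in the first segment alone gives
$$P_e\ge1/(2S).\tag{2}$$
Thus (1) cannot hold for all patterns at any finite $v$.

### B. A New Upper Bound for Every Hash Length

For $\rho\in(0,1]$, put
$$\gamma_i=K^\rho e^{-\ell_iE_0(\rho)},\qquad\Gamma=\prod_{i=1}^T\max\{1,\gamma_i\},\qquad\zeta=e^{-\tau E_0(\rho)}.$$

**Theorem 1 (Upper bound with collisions).** For all $n,k,v$, every transmission pattern and every $\rho\in(0,1]$,
$$P_e\le\mathbb E\min\Big\{1,\,(K-1)\sum_{a=1}^T\Big[K^{T-a}p_{a,T}+\frac1S\sum_{b=a}^TK^{b-a}p_{a,b-1}\Big]\Big\}+13(T+1)^4\,\Gamma\kappa(\kappa+\zeta),\tag{3}$$
where $\kappa=2(T+1)^3(K/S)^\rho$.

As $v\to\infty$, the limit of (3) is at most $\sum_a\epsilon_a$ for both choices of $\epsilon_a$ above. It therefore recovers (1) to first order. We have not optimized the polynomial factors in the last term.

Since ML decoding is optimal, we may analyze any other decoder. Fix a window length $w$. At stage $a$, let $d=\min\{T,a+w-1\}$. A *candidate* is a path over steps $a,\dots,d$ that starts at the previously decoded spine value and has at most one closing edge.

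Two candidates with different first segments are compared by likelihood. The comparison uses the spines before the first time at which they occupy the same vertex, or the whole window if there is no such time. Ties are settled by a uniformly random ordering of the first segments. The decoder outputs the first segment of a candidate that wins all its comparisons, if one exists.

A *detour* is a candidate from the true $s_{a-1}$ with a wrong first segment. If it is at $s_b$ at some time $b\ge a$, we cut it at the first such time and say that it *merges*. Let $B_a$ be the event that the true window is not a candidate or that some detour wins against it. If no $B_a$ occurs, every stage is correct. Hence
$$P_e\le\mathbb P\Big(\bigcup_aB_a\Big).\tag{4}$$

Reveal the true path from time $0$ to time $d$, and let $\nu$ be its number of closing edges. Then reveal one detour. Each of its steps is of one of three types:

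- *new*: an unrevealed edge leading to an unseen vertex;
- *collision*: an unrevealed edge leading to a seen vertex;
- *old*: an edge already revealed.

The detour is *clean* if $\nu=0$ and all its steps, other than a merging step, are new.

**Lemma 1.** Let $D=d+1$, and suppose $\kappa_D=2D^3(K/S)^\rho\le1/2$. Consider the event that $\nu\ge2$, or that some detour wins which is not clean and either merges or reaches spine $T$. Its probability is at most
$$13D^3\,\Gamma\kappa_D\big(\kappa_D+\zeta\,\mathbf 1\{d=T\}\big).$$

*Proof.* See Appendix A.

**Proof of Theorem 1.** The claim is trivial if $\kappa>1/2$. Otherwise take $w=T$, so that $d=T$ at every stage.

Condition on a true path with $\nu=0$. The transmitted symbols are then independent and uniform. The expected number of clean detours from stage $a$ that merge at time $b$ is at most $(K-1)K^{b-a}/S$. Their vertices before the merge are distinct and off the true trace, so given $(X,Y)$ each wins with probability $p_{a,b-1}$. There are at most $(K-1)K^{T-a}$ clean detours that do not merge, and each wins with probability $p_{a,T}$.

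A union bound given $(X,Y)$ yields the first term of (3). All other cases in (4) are covered by Lemma 1, summed over $a$. ∎

### C. The Exact Order of the Error Probability

From now on $\ell_i=\ell$ for all $i$, which is the incremental-tail pattern of [1]. We fix $W$, $k$ and $\ell$, and assume
$$R:=\frac{k\ln2}{\ell}<I_W,\qquad R\ne R_0.\tag{5}$$
Positive constants $c,C$, including those implicit in $\asymp$, depend only on $W,k,\ell$ and may change from line to line.

If $R<R_0$, let $\rho=1$. If $R>R_0$, let $\rho\in(0,1)$ be the unique solution of $E_0(\rho)=\rho R$. In both cases $\Gamma=1$, and concavity gives $E_0(x)>xR$ for $0<x<\rho$. Define
$$\theta_v=\begin{cases}2^{-v},&R<R_0,\\ v^{-\rho/2}\,2^{-\rho v},&R>R_0,\end{cases}\qquad\qquad\varphi_\tau=(\tau+1)^{-\rho/2}e^{-\tau E_0(\rho)}.$$

**Theorem 2 (Matching bounds).** Under (5), there are $c,C>0$ such that, for all $v\ge1$, $\tau\ge0$ and $T\ge Cv$,
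$$c\min\{1,\;T\theta_v+\varphi_\tau\}\;\le\;P_e\;\le\;C\min\{1,\;T\theta_v+\varphi_\tau\}.$$
The upper bound holds for every $T\ge1$.

**Theorem 3 (Leading constant below the cutoff rate).** Let $R<R_0$. If $T\to\infty$, $T/S\to0$ and $\varphi_\tau=o(T/S)$, then
$$P_e=(1+o(1))\,\lambda\,\frac TS,\qquad\lambda=(K-1)\sum_{t\ge0}K^t\bar p_{t\ell}.$$
For the real AWGN channel with noise variance $\sigma^2$,
$$\lambda=\frac{K-1}{\pi}\int_0^{\pi/2}\frac{d\omega}{1-K\beta(\omega)^\ell},\qquad\beta(\omega)=\frac1{|\Omega|^2}\sum_{x,x'\in\Omega}e^{-(x-x')^2/(8\sigma^2\sin^2\omega)}.$$

The proofs use five further lemmas. The first two control long detours and clean detours.

**Lemma 2.** Let $w=v^2$, $d<T$ and $d+1\le S^{\rho/25}$. For large $v$, the probability that $\nu\le1$ and a non-merging detour wins is at most $e^{-cv^2}$.

*Proof.* See Appendix B.

**Lemma 3.** We have $\bar p_L\asymp(L+1)^{-1/2}e^{-LR_0}$. Moreover,
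$$\Sigma_1:=\sum_{t\ge0}\mathbb E\min\{1,(K-1)K^tp_{t\ell}/S\}\le C\theta_v,\qquad\Sigma_2:=\sum_{t\ge1}\mathbb E\min\{1,K^tp_{t\ell+\tau}\}\le C\varphi_\tau.$$

*Proof.* See Appendix C.

Given $h$, the spine values form a Markov chain with some transition matrix $\Pi$. The next lemma lets us discard the distant past.

**Lemma 4.** (a) Fix $0<\delta\le1/200$ and let $u=\lceil S^{2\delta}\rceil$. Call $h$ *mixing* if any two rows of $\Pi^u$ are within $S^{-2}$ in total variation. For large $v$, this fails with probability at most $CS^{6\delta-1}$.

(b) Time $i$ is repeated with probability at most $C\sqrt{i/S}$.

*Proof.* See Appendix D.

The last two lemmas give the lower bounds.

**Lemma 5.** Fix $t_0\ge0$ and put $\lambda_{t_0}=(K-1)\sum_{t=0}^{t_0}K^t\bar p_{t\ell}$. For $1\le T'\le\min\{T,S\}$,
$$P_e\ge\lambda_{t_0}\frac{T'}S\Big(1-\frac{t_0}{T'}-C(t_0)\sqrt{T'/S}\Big).$$

*Proof.* See Appendix E.

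**Lemma 6.** Let $R>R_0$, let $v$ be large, and let $T\ge Cv$. Then $P_e\ge c\min\{1,T\theta_v\}$. If also $T\le1/\theta_v$ and $C\le\tau\le(\ln S)/R$, then $P_e\ge c\varphi_\tau$.

*Proof.* See Appendix F.

**Proof of Theorem 2.** For bounded $v$, the upper bound is trivial and (2) gives the lower bound. So let $v$ be large.

*Upper bound.* Take $w=v^2$ and $\delta=\rho/200$. We first reduce to stages with $D\le S^{8\delta}$. This holds automatically if $T\le S^{7\delta}$.

If $T>S^{7\delta}$, discard the non-mixing $h$, at a cost of $CS^{6\delta-1}=o(T\theta_v)$. The probability of $B_a$ given $h$ and $s_{a-1}$ depends on $a$ and $T$ only through $T-a$. For mixing $h$ and $a>u+1$, the law of $s_{a-1}$ is within $S^{-2}$ of the law of $s_u$. So $\mathbb P(B_a,\ h\text{ mixing})$ is at most $S^{-2}$ plus the probability of $B_{u+1}$ in a code with $T-a+u+1$ segments. That stage has $D\le u+w+1\le S^{8\delta}$.

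For $D\le S^{8\delta}$, Lemma 2 applies, and the bound in Lemma 1 is at most
$$C\big(S^{-3\rho/2}+S^{-\rho/2}\zeta\,\mathbf 1\{d=T\}\big).$$
Clean detours that merge or reach spine $T$ are bounded as in Theorem 1. At most $w$ stages have $d=T$. Summing over stages gives
$$P_e\le T\big(\Sigma_1+o(\theta_v)\big)+\Sigma_2+Cv^2S^{-\rho/2}\zeta.$$
The last term is at most $C\varphi_\tau$ if $\tau\le v^2$, and is $o(\theta_v)$ otherwise. By Lemma 3, uniformly in $T$ and $\tau$,
$$P_e\le T\big(\Sigma_1+o(\theta_v)\big)+C\varphi_\tau\le C(T\theta_v+\varphi_\tau).\tag{6}$$

*Lower bound.* Replace the last segment by another one. Either the last spine value is unchanged, which gives a tie, or its symbols are independent of the true ones. Since $\bar p_L\le1/2$,
$$P_e\ge\bar p_{\ell+\tau}.\tag{7}$$

If $R<R_0$, then (7) and Lemma 3 give $P_e\ge c\varphi_\tau$. Lemma 5 with $t_0=0$ and $T'=\min\{T,\lfloor c'S\rfloor\}$, for a small constant $c'$, gives $P_e\ge c\min\{1,T/S\}$.

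If $R>R_0$, use Lemma 6. Its second assertion leaves out three cases. If $T>1/\theta_v$, its first assertion gives $P_e\ge c$. If $\tau$ is bounded, (7) gives $P_e\ge c$. If $\tau>(\ln S)/R$, then $\varphi_\tau\le C\theta_v$ and the first assertion suffices. ∎

**Proof of Theorem 3.** Lemma 3 shows that $\lambda<\infty$. Since $\Sigma_1\le\lambda/S$, (6) gives the upper estimate. For the lower estimate, use Lemma 5 with $T'=T$ and then let $t_0\to\infty$.

For the AWGN channel, Craig's formula for the Gaussian tail, used as in [5], [6], gives $\bar p_L=\pi^{-1}\int_0^{\pi/2}\beta(\omega)^Ld\omega$. The resulting geometric series converges because $K\beta(\omega)^\ell\le Ke^{-\ell R_0}<1$. ∎

## IV. Transmission Scheme Design

### A. Choice of the Hash Length

**Corollary 1.** Assume (5). Let $\epsilon>0$ be sufficiently small and let $n\ge C\log(n/\epsilon)$. The least $v$ for which some tail length achieves $P_e\le\epsilon$ is
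$$v^*=\begin{cases}\log_2(n/\epsilon)+O(1),&R<R_0,\\[3pt]\dfrac1\rho\log_2(n/\epsilon)-\dfrac12\log_2\log_2(n/\epsilon)+O(1),&R>R_0.\end{cases}$$

*Proof.* Let $v_1$ be the displayed value without the $O(1)$ term, so that $T\theta_{v_1}\asymp\epsilon$. For a large constant $C'$ and $v\ge v_1+C'$, the upper bound of Theorem 2 is below $\epsilon$ for some $\tau=O(\log(1/\epsilon))$. For $v\le v_1-C'$, the assumption on $n$ lets us apply the lower bound, which exceeds $\epsilon$ for every $\tau$. ∎

### B. Limits of Tail Transmission

The collision-free analyses [1], [6] favor placing all extra symbols in the tail. At finite $v$, this benefit saturates.

**Corollary 2.** Assume (5) and $T\ge Cv$.

(a) If $\tau\ge(v\ln2)/\max\{R,R_0\}$, then $P_e\asymp\min\{1,T\theta_v\}$. Further tail symbols gain at most a constant factor.

(b) Suppose $R>R_0$, $k\ln2/(\ell+1)\ne R_0$, $T\le1/\theta_v$ and $\tau\ge(v\ln2)/R_0$. Spending $T$ more symbols on a full pass gives an error probability at most $C2^{-cv}$ times that obtained by spending them on the tail.

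*Proof.* In (a), $\varphi_\tau\le C\theta_v$. In (b), part (a) applies to both schemes, and the extra pass strictly increases $\rho$. ∎

## V. Conclusions

For a random hash function and an ideal RNG, we have extended the ML error bounds of [1] to finite hash lengths. For a fixed number of passes followed by a tail, under (5) and $T\ge Cv$, the error probability is determined up to constant factors. The boundary case $R=R_0$, the leading constant above $R_0$, and matching bounds for arbitrary patterns are not settled here.

## Appendix A: Proof of Lemma 1

Write $\kappa=\kappa_D$, and let $\mu$ be the number of repeated times up to $d$.

*1) The true path.* Step $i$ is closing with conditional probability at most $i/S$. Hence $\mathbb P(\nu\ge2)\le(D^2/S)^2\le\kappa^2$.

If $\nu=1$, there are at most $D^2$ choices for the closing time and the earlier time to which the path returns. The closing edge has the prescribed head with probability $1/S$. Each of the $\mu-1$ retracing steps has probability $1/K$. Therefore
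$$\mathbb P(\nu=1,\mu=j)\le D^2K^{1-j}/S,\qquad\mathbb E[K^\mu;\nu=1]\le D^3K/S\le\kappa/2.\tag{8}$$
Now fix a true path with $\nu\le1$.

*2) Counting detours.* The *profile* of a detour records its length, the type of every step, the head of every collision step and the edge of every old step. Heads and edges are named by reference to the true trace or to earlier steps of the detour. We claim that the number of profiles with $r$ collision steps is at most
$$4D^3(2D^3)^r.\tag{9}$$

An old step never follows a new step. So the types and heads are determined by the length, the number of initial old steps, and three items per collision: its time, its head, and the number of old steps immediately after it. This gives at most $D^2(2D^3)^r$ choices.

The steps that retrace the detour's own edges form a single forced run directly after its closing edge. Recording the length of this run costs a factor $D$. Every other old step uses the true trace, in which all out-degrees are at most one, except for at most one vertex of out-degree two. Outside the forced run, the detour leaves that vertex at most twice: on its first visit, and when it exits its own cycle. This costs a factor $4$ and proves (9).

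Let $A$ be the set of times of new steps in a profile. Summing over segment values, the expected number of detours with that profile is at most
$$K^{|A|}(K/S)^r.\tag{10}$$

*3) The probability that a profile wins.* Put $\alpha=1/(1+\rho)$. Call a symbol position *fresh* if it is a non-tail position at a time in $A$. If the profile reaches $T$ without merging, call the tail positions fresh too.

At fresh positions, the detour uses distinct entries of $g$ that the true path does not transmit up to time $d$. For tail positions this holds because the final vertices differ and no other spine uses the tail indices.

Condition on the transmitted symbols up to time $d$ and on the outputs at fresh positions. A winning detour has likelihood ratio $\Lambda\ge1$, so we bound its indicator by $\Lambda^\alpha$. First integrate the remaining outputs, given $h$ and $g$. Each contributes $\int W(y|x)^{1-\alpha}W(y|x')^\alpha dy\le1$. Then average the detour's fresh symbols. Each contributes
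$$\xi=\sum_{x'}Q(x')\big(W(Y|x')/W(Y|X)\big)^\alpha.$$
By (10) and $\min\{1,z\}\le z^\rho$, the conditional probability that the profile contains a winner is at most $\big(K^{|A|}(K/S)^r\prod\xi\big)^\rho$.

Jensen's inequality gives $\mathbb E[\xi^\rho|X]\le1$, which we use at repeated times. At the other times, and in the tail, the true symbols are independent and uniform, and $\mathbb E\xi^\rho=e^{-E_0(\rho)}$. Let $A'$ be the set of non-repeated times in $A$. The profile then contains a winner with probability at most
$$(K/S)^{\rho r}K^\mu\prod_{i\in A'}\gamma_i,\tag{11}$$
multiplied by $\zeta$ if it reaches $T$ without merging. This holds for every $\rho\in(0,1]$.

*4) The least number of collisions.* Suppose $\nu=0$. The first edge of a detour is unrevealed, so $r=0$ makes it clean and non-merging.

Suppose next that $\nu=0$, $r=1$ and the detour merges at time $b$. Its merging edge is not the unique trace edge into $s_b$, so it is the collision edge. After first using that edge, the detour can only move forward along the trace or to new vertices, and cannot return to $s_b$. The collision therefore occurs at time $b$, and the detour is clean. Thus, when $\nu=0$, a detour that is not clean has $r\ge2$ if it merges and $r\ge1$ otherwise.

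Suppose $\nu=1$. A merging detour with $r=0$ would use only trace edges. It and the true path would leave $s_{a-1}$ by different edges, one of which exits the cycle. The path taking that edge stays strictly ahead of the other on the exit path, so they never meet. Hence a merging detour has $r\ge1$.

*5) Summation.* By (9), the sum of (11) over profiles with $r\ge r_0$ is at most $8D^3\Gamma K^\mu\kappa^{r_0}$. Put $\zeta'=\zeta\mathbf 1\{d=T\}$. The case $\nu=0$ contributes at most $8D^3\Gamma\kappa(\kappa+\zeta')$. By (8), the case $\nu=1$ contributes at most $4D^3\Gamma\kappa(\kappa+\zeta')$. Adding $\kappa^2$ proves the lemma. ∎

## Appendix B: Proof of Lemma 2

Let $b(x,x')=\int\sqrt{W(y|x)W(y|x')}\,dy$ and $b_*=\max_{x'}\sum_xQ(x)b(x,x')$. Since $I_W>0$, we have $b_*<1$. Choose $\eta\in(0,1/2)$ with $K^{2\eta}b_*^{1/4}<1$.

By (8), the event $\{\nu=1,\mu>\eta w\}$ has probability at most $D^3K^{1-\eta w}$. Assume from now on that $\nu\le1$ and $\mu\le\eta w$.

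For profiles with $|A|\ge2\eta w$, use (11) with $\rho/2$ in place of $\rho$. Here $|A'|\ge\eta w$ and $\gamma':=K^{\rho/2}e^{-\ell E_0(\rho/2)}<1$. Also $2D^3(K/S)^{\rho/2}\le1/2$ for large $v$. By (8) and (9), these profiles contribute at most $16D^3(\gamma')^{\eta w}$.

For the remaining profiles, fix $h$ and a non-merging detour $(z_i)$. By the Bhattacharyya bound, it wins with probability at most
$$\mathbb E\prod_{i=a}^db\big(g(s_i,1),g(z_i,1)\big).$$
The graph with edges $\{s_i,z_i\}$ has no loops and at least $w-\mu\ge w/2$ non-isolated vertices. It therefore contains a forest with at least $w/4$ edges. Drop the other factors and average over the leaves one at a time. This bounds the expectation by $b_*^{w/4}$. By (9) and (10), these profiles contribute at most $8D^3(K^{2\eta}b_*^{1/4})^w$.

Since $D=e^{O(v)}$ and $w=v^2$, the three contributions total at most $e^{-cv^2}$. ∎

## Appendix C: Proof of Lemma 3

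*1) A tilted law.* With $\alpha=1/(1+\rho)$, define
$$\imath(x,y)=\ln\frac{W(y|x)^\alpha}{\sum_{x'}Q(x')W(y|x')^\alpha},\qquad\tilde{\mathbb P}(x,y)=Q(x)W(y|x)\,e^{E_0(\rho)-\rho\imath(x,y)}.$$
This is a probability law, and $\tilde{\mathbb P}(x|y)=Q(x)e^{\imath(x,y)}$. Hence $\imath\le\ln|\Omega|$, and the conditional third absolute moments of $\imath$ are bounded uniformly in $y$.

Since $W>0$ and $I_W>0$, the conditional variance of $\imath$ has a positive mean, say $2\sigma_0$. Differentiation gives $R_1:=\tilde{\mathbb E}\imath=E_0'(\rho)$, and $R_1>0$ because it is an average relative entropy. If $R>R_0$, the concave function $E_0(x)-xR$ is positive on $(0,\rho)$ and vanishes at $\rho$, so $R_1<R$.

For a set $\mathcal I$ of positions, write $J_{\mathcal I}(x)=\sum_{j\in\mathcal I}\imath(x_j,y_j)$, and let $J$ be the sum over all positions. For fixed $y$, comparing values of $J$ is the same as comparing likelihoods.

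Call $\mathcal I$ *spread* if its conditional variances sum to at least $\sigma_0|\mathcal I|$. By Hoeffding's inequality, this fails with $\tilde{\mathbb P}$-probability at most $e^{-c|\mathcal I|}$. For uniform $\bar X$ and fixed $y$,
$$Q\big(J_{\mathcal I}(\bar X)\ge z\big)=\tilde{\mathbb E}\big[e^{-J_{\mathcal I}};J_{\mathcal I}\ge z\,\big|\,y\big]\le\begin{cases}e^{-z}&\text{always},\\ Ce^{-z}/\sqrt{|\mathcal I|}&\text{if }\mathcal I\text{ is spread}.\end{cases}\tag{12}$$
In the second case, the Berry–Esseen theorem gives every unit interval conditional probability at most $C/\sqrt{|\mathcal I|}$, and we sum over the unit intervals above $z$.

*2) Pairwise errors.* Use the tilted law with $\rho=1$. Let $X,\bar X$ be conditionally independent given $Y$ under that law, and put $U=J(\bar X)-J(X)$. Then
$$\bar p_L=e^{-LR_0}\,\tilde{\mathbb E}\big[e^{-U}\big(\mathbf 1\{U>0\}+\tfrac12\mathbf 1\{U=0\}\big)\big].$$
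Here $U$ is a sum of $L$ i.i.d. symmetric, nondegenerate variables with finite third moments. By Berry–Esseen, unit intervals have probability $O(L^{-1/2})$, and $[0,C]$ has probability at least $cL^{-1/2}$ for large $C$ and $L$. For bounded $L$, use $\bar p_L\ge\frac12|\Omega|^{-L}$.

This proves the estimate for $\bar p_L$. When $R<R_0$, the bounds on $\Sigma_1$ and $\Sigma_2$ follow by summing geometric series.

*3) The sums for $R>R_0$.* Let $\psi(z)=\min\{e^{-\rho z},e^{(1-\rho)z}\}$. A change of measure and (12) give, for $M>0$ and $L\ge L_0\ge1$,
$$\mathbb E\min\{1,Mp_L\}\le CM^\rho e^{-LE_0(\rho)}\Big[L_0^{-\rho/2}\,\tilde{\mathbb E}\psi\big(\ln M-\tfrac12\ln L_0-J\big)+e^{-cL}\Big].\tag{13}$$

In both sums, increasing $t$ by one multiplies $M$ by $K$ and adds $\ell$ symbols. So $\ln M-J$ is a random walk in $t$ with drift $\ell(R-R_1)>0$. Its expected number of visits to any unit interval is bounded, whatever its starting point. Since $\psi$ decays exponentially in both directions, the expectations in (13) have a bounded sum over $t$.

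For $\Sigma_2$, take $L_0=\tau+1$ and note that $M^\rho e^{-LE_0(\rho)}=\zeta$.

For $\Sigma_1$, the terms with $K^t\le S^{(1-\rho)/2}$ total at most $CS^{-(1+\rho)/2}\le C\theta_v$. The other terms have $L\ge L_0:=\max\{1,cv\}$ and $M^\rho e^{-LE_0(\rho)}\le CS^{-\rho}$. Summing (13) over them gives $C\theta_v$. ∎

## Appendix D: Proof of Lemma 4

*Part (a).* Put $t_1=\lfloor\delta\log_KS\rfloor$ and $t=\lfloor(1-\delta)\log_KS\rfloor$. For a set $F$ of $f\in\{1,2\}$ vertices, let $V_i(F)$ be the set of vertices at directed distance exactly $i$ from $F$.

Explore breadth-first. Level $i$ reveals at most $2K^i$ edges, and each hits a seen vertex with conditional probability at most $4K^i/S$. If $b_i$ of them do so, then
$$K^{-i}|V_i(F)|=f-\sum_{j\le i}b_jK^{-j}.$$

The probability that $\sum_{i\le t_1}b_i>f$ is at most $(16S^{2\delta-1})^{f+1}$. For $\Delta=\sum_{t_1<i\le t}b_iK^{-i}$, the inequality $e^z-1\le2z$ on $[0,1]$ gives
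$$\mathbb E\exp(K^{t_1}\Delta)\le\exp(32K^{t_1+t}/S)\le e^{32}.$$
So $\mathbb P(\Delta>1/4)\le\exp(32-K^{t_1}/4)$. Outside these two events, $K^{-i}|V_i(F)|\ge f-f/K-1/4\ge1/4$. A union bound over $F$ shows that, except with probability $CS^{6\delta-1}$,
$$|V_i(F)|\ge K^i/4\quad\text{for all }i\le t\text{ and all }F\text{ with }|F|\in\{1,2\}.\tag{14}$$

Now fix $x\ne y$, and explore until $V_{t-1}(\{x,y\})$ is determined. Its outgoing edges are still unrevealed. If it has at least $K^{t-1}/4$ vertices, choose a subset $A$ of $\lfloor K^{t-1}/8\rfloor$ vertices at distance $t-1$ from the same source, say $x$.

Reveal the outgoing edges of the rest of this level. Let $B$ be the set of out-neighbors of $V_{t-1}(\{y\})\setminus A$, which is now known. Under (14),
$$|B|\ge|V_t(\{y\})|-K|A|\ge K^t/8.$$

Whenever $|B|\ge K^t/8$, reveal the $K|A|\ge K^t/9$ edges leaving $A$. Until half of $B$ has been hit, each edge hits a further vertex of $B$ with probability at least $K^t/(16S)$. By the Chernoff bound, at least $K^{2t}/(300S)$ vertices of $B$ are hit, except with probability $\exp(-cS^{1-2\delta})$. Each such vertex is reachable in exactly $t$ steps from both $x$ and $y$. Hence
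$$\sum_z\min\{\Pi^t(x,z),\Pi^t(y,z)\}\ge\frac{K^t}{300S}\ge\frac{S^{-\delta}}{300K}.$$

Take a union bound over $x,y$. The largest total variation distance between rows is submultiplicative. For $\Pi^u$ it is therefore at most $(1-S^{-\delta}/(300K))^{\lfloor u/t\rfloor}\le S^{-2}$.

*Part (b).* We may assume that $v$ is large. Take $\delta=1/200$. For $i\le2u$, the probability is at most $i^2/S\le\sqrt{i/S}$.

Let $i>2u$. By part (a) and comparison with time $2u$,
$$\mathbb P\big(s_i\in\{s_{i-u},\dots,s_{i-1}\}\big)\le CS^{6\delta-1}+S^{-2}+4u^2/S\le CS^{-1/2}.$$

Put $\pi=\Pi^u(s_0,\cdot)$. For mixing $h$, condition on the path up to time $i-u$. By Cauchy–Schwarz, $s_i$ lies on that path with probability at most $(i\sum_z\pi(z)^2)^{1/2}+S^{-2}$. Also, for a fixed $x\ne s_0$,
$$\sum_z\pi(z)^2\le\sum_z\Pi^u(s_0,z)\Pi^u(x,z)+S^{-2}.$$

The mean of the last sum is the probability that independent $u$-step walks from $s_0$ and $x$ end at the same vertex. Reveal the walks in turn, regarding both starting vertices as seen. Two or more newly revealed edges hit seen vertices with probability at most $Cu^4/S^2$.

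If at most one does and the endpoints agree, the union of the traces is a tree. The walks are then simple paths that join and share their last $j$ edges, for some $0\le j<u$. For each $j$, this has probability at most $K^{-j}/S$. So the mean is at most $3/S$, and Jensen's inequality completes the proof. ∎

## Appendix E: Proof of Lemma 5

Reveal the true path up to time $T'$. Call $a\le T'-t_0$ *usable* if each of $s_{a-1},\dots,s_{a+t_0}$ occurs only once on it. The number of times whose vertex is not unique is at most twice the number of repeated times. By Lemma 4(b), the expected number of usable $a$ is at least
$$T'-t_0-C(t_0)\,T'\sqrt{T'/S}.$$

Schedule one trial for each usable $a$, each $0\le t\le t_0$, and each word $(m'_a,\dots,m'_{a+t})$ with $m'_a\ne m_a$. Prefixes come before their extensions. A trial is performed if no earlier trial has succeeded and the trials of all its proper prefixes reached previously unseen vertices.

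A performed trial reveals the last edge of its word, which is still unrevealed. It *succeeds* if that edge enters $s_{a+t}$, and this has conditional probability exactly $1/S$.

There are at most $T'K^{t_0+1}$ trials, and so at most $C(t_0)T'$ vertices are ever seen. Given the true path, each scheduled trial is therefore performed with probability at least $1-C(t_0)T'/S$.

A success produces a competing message whose path differs from the true one on exactly $t$ spines, with $2t$ distinct vertices there. Success depends only on $h$ and the message. Conditionally on these, ML decoding fails with probability at least $\bar p_{t\ell}$. The successes are mutually exclusive, and each pair $(a,t)$ has $(K-1)K^t$ trials. Summing proves the lemma. ∎

## Appendix F: Proof of Lemma 6

We use the notation of Appendix C and put $R_2=(R+R_1)/2$. The two assertions are proved together, by considering $t$ consecutive spines in the following two cases.

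| Case | Location | $N$ | $L$ | $M$ | $\Theta$ |
|---|---|---|---|---|---|
| Merge | before spine $T$ | $v$ | $t\ell$ | $K^t/S$ | $\theta_v$ |
| End | ending at spine $T$ | $\tau$ | $t\ell+\tau$ | $K^t$ | $\varphi_\tau$ |

The $L$ symbols are ordered spine by spine, with the tail last. In both cases $N$ is large and $N=O(v)$. Let
$$\mathcal T=\{t:|\ln M-LR_1|\le\sqrt N\},\qquad z_t=\ln M-\tfrac12\ln N.$$
Since $0<R_1<R$, we have $|\mathcal T|\asymp\sqrt N$. For $t\in\mathcal T$,
$$t\asymp L\asymp N,\qquad e^{\rho z_t-LE_0(\rho)}\asymp\Theta.\tag{15}$$

*1) Bursts.* Given $y$, call $x\in\Omega^L$ *good* if:

- (G1) $z_t\le J(x)\le z_t+C_1$;
- (G2) $J_{\mathcal I}(x)\le R_2|\mathcal I|+C_2$ for every initial or final interval $\mathcal I$;
- (G3) $J_{\mathcal I}(x)\le R_2|\mathcal I|+\sqrt N$ for every interval $\mathcal I$.

For a large constant $C_1$, Berry–Esseen gives $\tilde{\mathbb P}(\text{G1})\ge c/\sqrt N$. Since $\imath$ is bounded above and has mean $R_1<R_2$, the Chernoff bound gives
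$$\tilde{\mathbb P}(J_{\mathcal I}>R_2|\mathcal I|+z)\le e^{-c(|\mathcal I|+z)},\qquad z\ge0.$$

If $|\mathcal I|\le L/2$, then (G1) has probability at most $C/\sqrt N$ given $J_{\mathcal I}$. So the probability that (G1) holds while (G2) fails on such an interval is at most $Ce^{-cC_2}/\sqrt N$. All other failures of (G2) or (G3) have total probability $o(N^{-1/2})$. Choosing $C_2$ large gives $\tilde{\mathbb P}(\text{good})\ge3c_1/\sqrt N$ for some $c_1>0$.

Call $(x,y)$ a *burst* of length $t\in\mathcal T$ if $x$ is good, every interval of length at least $\sqrt N$ is spread, and
$$\tilde{\mathbb P}\big(\bar X\text{ is good},\ J(\bar X)\ge J(x)\,\big|\,y\big)\ge c_1/\sqrt N.\tag{16}$$
For fixed $y$, the good $x$ that violate (16) have total conditional mass below $c_1/\sqrt N$, as one sees by considering the violator with the smallest $J$. The spread condition fails with probability at most $L^2e^{-c\sqrt N}$. Hence $\tilde{\mathbb P}(\text{burst})\ge c_1/\sqrt N$.

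By (G1) and (15), for independent uniform inputs to the actual channel,
$$c\,\Theta/\sqrt N\le\mathbb P(\text{burst of length }t)\le C\Theta.\tag{17}$$

Suppose bursts of lengths $t<t'$ have the same start in the merge case, or the same end in the end case. By (G1) and (G2),
$$(t'-t)\ell R-C_1\le(t'-t)\ell R_2+C_2,$$
so $t'-t$ is bounded. Summing (17) over $\mathcal T$, a burst with a prescribed start (merge case) or ending at $T$ (end case) therefore exists with probability at least $c\Theta$.

*2) Bursts on the true path.* In the end case, put $T'=T$. In the merge case, put $T'=\min\{T,\lceil1/\theta_v\rceil\}$. Reveal the true path up to $T'$. Since $\rho<1$, we have $v^2T'/S\to0$. Let $t^*=\max\mathcal T$.

In the end case, Lemma 4(b) shows that the last $t^*+1$ vertices each occur only once, with probability tending to one. On this event, their symbols are independent and uniform. So a burst ends at $T$, with all these vertices unique, with probability at least $c\varphi_\tau$.

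In the merge case, cut the spines $1,\dots,T'$ into blocks of length $2t^*+2$, discarding any remainder. There are at least $cT'/v$ blocks. By Lemma 4(b), with probability at least $1/2$, at least half of them consist of vertices that occur only once. Given the path, the symbols in these blocks are independent and uniform.

Within such a block, run consecutive trials, starting at its second spine. A trial stops at the first length $t$ at which one of three things happens:

- the $t$ spines read form a burst, which counts as success;
- the sum of $\imath$ over them exceeds $R_2t\ell+C_2$;
- $t=t^*$.

The next trial starts at the following spine. Extending the block by independent symbols if necessary, the trials are i.i.d. By (G2), a trial succeeds whenever some burst starts at its first spine. Its success probability $q$ thus satisfies $c\theta_v\le q\le C\sqrt v\,\theta_v$.

Under the actual channel law, $\mathbb Ee^{-\rho\imath}=e^{-\rho R}$. By Markov's inequality, a trial lasts beyond $t$ with probability at most $Ce^{-\rho(R-R_2)t\ell}$, so its mean duration is bounded.

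For a small constant $c'$, the first $j_0=\lfloor c't^*\rfloor$ trials therefore last at most $t^*$ in total with probability at least $3/4$. Sum over the index of the first success. The $2t^*$ inner spines of the block contain a burst with probability at least
$$j_0q\,(3/4-j_0q)\ge cv\theta_v.$$
The blocks are independent, so some such block contains a burst with probability at least $c\min\{1,T\theta_v\}$.

*3) A burst causes an error with constant probability.* Condition on the true path, its symbols and the channel outputs up to $T'$. Select a burst $(x,y)$ found in step 2, on spines $a,\dots,a+t-1$. Only one edge leaving $s_{a-1}$ has been revealed.

Let $Z$ count the paths from $s_{a-1}$ such that:

- the first segment is wrong;
- the next $t$ vertices are distinct and off the revealed trace;
- the resulting symbol word $\bar x$ is good, and $J(\bar x)\ge J(x)$;
- in the merge case, one further edge enters $s_{a+t}$.

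If $Z>0$, another message is at least as likely as the true one. It suffices to show that $\mathbb P(Z>0)\ge c$.

A given word with a wrong first segment satisfies the second condition with probability at least $1-t(T'+t+1)/S\ge1/2$. By (16), (G1) and a change of measure,
$$\mathbb EZ\ge\frac M4\,e^{-z_t-C_1}\frac{c_1}{\sqrt N}\ge c.$$

For the second moment, condition further on the edges and the $L$ symbols of one counted path $\mathbf p$. Classify the steps of another counted path $\mathbf p'$ as new, collision or old. Its old steps use edges of $\mathbf p$. Its collisions enter vertices of $\mathbf p$, including $s_{a+t}$ in the merge case.

There are at most $(t+2)^{3r+1}$ profiles with $r$ collisions. Indeed, it suffices to record the initial old run and, for each collision, its time, its head and the following old run. A profile with $t-j$ new steps has at most $K^{t-j}(K/S)^r$ realizations in expectation.

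Call a position *shared* if it is a non-tail position of one of the $j$ spines that are not new. The tail is also shared if both paths end at the same vertex. At the remaining positions $\mathcal I$, the symbols of $\mathbf p'$ are independent and uniform.

The shared positions form at most $r+1$ intervals. If $\mathbf p'$ is good, then (G1) and (G3) give
$$J_{\mathcal I}\ge z_t-R_2(L-|\mathcal I|)-\Delta,\qquad\Delta=(r+1)\sqrt N.$$
If the shared positions consist only of an initial and a final interval, (G2) allows $\Delta=2C_2$. By (12), the profile contributes at most
$$\sqrt N\,\frac{K^t}M\Big(\frac KS\Big)^re^{-j\ell(R-R_2)+\Delta}\tag{18}$$
to the conditional mean of $Z$, multiplied by $e^{\tau R_2}$ if the tail is shared. We gain a further factor $C/\sqrt N$ if $\mathcal I$ is an interval of length at least $cN$, since such an interval is spread.

*Merge case.* Here $K^t/M=S$ and $r\ge1$. If $r=1$, the path $\mathbf p'$ leaves $\mathbf p$ once, rejoins it, and follows it to the end. It must rejoin with no time shift in order to reach $s_{a+t}$ on time. So the shared positions are an initial and a final interval, and each $j$ has at most $j+1$ profiles. Using the extra factor for $j\le t/2$, these profiles contribute at most
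$$C\sum_{j\le t/2}(j+1)e^{-cj}+C\sqrt N\sum_{j>t/2}(j+1)e^{-cj}\le C.$$
The profiles with $r\ge2$ contribute at most
$$\sqrt N\,S\sum_{r\ge2}(t+2)^{3r+1}(K/S)^re^{(r+1)\sqrt N}=S^{-1+o(1)}.$$

*End case.* Here $K^t/M=1$. If $r=0$, the shared positions form an initial interval, and $\mathcal I$ is an interval containing the tail. The extra factor applies, and these profiles contribute at most $C\sum_je^{-cj}\le C$. Since $e^{\tau R_2}\le S^{R_2/R}$, the profiles with $r\ge1$ contribute at most
$$\sqrt N\,S^{R_2/R}\sum_{r\ge1}(t+2)^{3r+1}(K/S)^re^{(r+1)\sqrt N}=S^{R_2/R-1+o(1)}=o(1).$$

In both cases $\mathbb EZ^2\le C\,\mathbb EZ$. Hence $\mathbb P(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2\ge c$. Together with step 2, this proves both assertions. ∎
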